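# A Sharp Threshold for Prediction Risk in Causal Strategic Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A published decision rule changes both the features and the outcomes of the agents it scores. For linear rules, the resulting prediction risk is a nonconvex quartic. Shavit, Edelman and Axelrod (2020) minimize it in polynomially many rounds, provided that the gaming-free predictor overestimates the effect of gaming. We determine the minimax excess risk with $r$ rounds and $n$ agents in dimension $d$, with or without that hypothesis. For well-conditioned instances and unit-norm experiments, it is of order $(1-r/d)_+$ plus a statistical term. That term is $d^2/n$, $(d^2/n)^{2/3}$ or $(d^2/n)^{1/2}$, according to whether the bound on an explicit *underestimation index* is below, at or above one. The lower bounds hold against all adaptive procedures and use one hidden feature. A single non-adaptive algorithm attains them. We also find the optimal rate for every known, well-conditioned response matrix in terms of its spectrum.

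## 1. Introduction

Suppose a lender fits a repayment score to historical data and then publishes it. Some borrowers respond, and their scores rise. Their true ability to repay may rise by less than the score suggests, or by more. Does the direction of the mistake affect how hard it is to correct?

Shavit et al. (2020) suggest that it does. When the historical score overestimates the benefit of gaming, they find the most accurate linear rule through a convex relaxation, using $\mathrm{poly}(d,1/\epsilon)$ rounds of experiments. When it underestimates the benefit, their relaxation no longer applies. This leaves open whether the asymmetry belongs to the method or to the problem.

We show that the answer depends on which resource is counted. In rounds there is no asymmetry: $d$ rounds always suffice, and fewer do not suffice even under overestimation. In samples the asymmetry is real, but it begins later than the sign of the mistake suggests. Underestimation is harmless up to an explicit threshold. At the threshold, the number of agents needed for excess risk $\epsilon$ rises from $d^2/\epsilon$ to $d^2/\epsilon^{3/2}$. Beyond it, the number is $d^2/\epsilon^2$.

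### 1.1 Summary of Results

In Section 2, we define the underestimation index. The hypothesis of Shavit et al. corresponds to an index of at most $0$.

In Section 3, we state the minimax rate jointly in the rounds, the samples, the dimension, the size of the published rules and the bound $\rho$ on the index. With unit-norm rules, $r\ge d$ and $n\ge d^2$, it reads as follows.

| Bound on the index | Minimax excess risk |
|---|---|
| fixed $0\le\rho<1$ | $\Theta(d^2/n)$ |
| $\rho=1$ | $\Theta((d^2/n)^{2/3})$ |
| fixed $\rho>1$ | $\Theta((d^2/n)^{1/2})$ |

Arbitrarily large rules replace $d^2$ by $d$, up to a logarithm, and leave the exponents unchanged.

In Section 4, we prove the sample lower bound for every well-conditioned response matrix. The threshold is always at $1$.

In Section 5, we show that $r<d$ rounds leave excess risk $\Omega(1-r/d)$ even with unlimited samples. The same construction shows that the $d+1$ rounds Shavit et al. use for agent outcome maximization can be reduced by at most one.

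### 1.2 Related Work

**Prediction risk.** The model and the decomposition of the risk are due to Shavit et al. (2020). Harris et al. (2022) use the causal coefficients to run stochastic gradient descent to a local minimum. Kaur et al. (2026) study the same quartic at the population level when gaming does not affect outcomes, a case in which underestimation cannot occur. We know of no earlier minimax lower bound for this objective.

**Performative prediction.** Miller et al. (2021) estimate a location shift and then optimize the fitted risk. They obtain a $1/n$ rate when the risk is strongly convex, and our algorithm follows their two-stage template. Without convexity, the results of Jagadeesan et al. (2022) and Lin and Zrnic (2024) give rates of order $n^{-1/2}$, up to logarithms. For the present model, we show that the fast rate extends to nonconvex risks, locate where it ends, and prove that the slow rate is then unavoidable. The deployment bounds of Farina and Perdomo (2026) concern stable models rather than risk minimizers. The phase transition of Mahrous and Di Pietro (2026) concerns several interacting learners.

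**Optimization and bandits.** Lemma 1 is a form of the classical trust-region optimality certificate (Moré, 1993). Our slow instances lie near the "hard case" of that literature, whose iteration complexity is studied by Carmon and Duchi (2018). Shamir (2013) proves a $d^2/n$ lower bound for convex quadratic bandits, and Yu et al. (2023) make it Hessian-dependent. We borrow the weighted hypercube and the sample allocation of Yu et al. Here the curvature depends on the unknown optimum, and our main task is to determine how flat the index allows the risk to be.

## 2. Problem Setting

Let $x\in\mathbb R^d$, $d\ge2$, be an agent's visible features before gaming, and let $y$ be the outcome. The outcome is a noisy linear function of the visible and hidden features, with coefficients $\omega^*$. An action $a$ costs $\frac12\|a\|^2$ and adds $Ma$ to the full feature vector.

Let $A$ be the visible block of $MM^T$, which we call the *response matrix*. Let $b$ be the visible part of $MM^T\omega^*$. Each agent independently best-responds with a known probability $p\in(0,1]$. Under the rule $\omega$, the decision-maker therefore observes
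$$(x+sA\omega,\;\;y+s\,b^T\omega),\qquad s\sim\mathrm{Bernoulli}(p).$$

As in the risk decomposition of Shavit et al., we take $(x,y)$ to be centered. Write $\Sigma=\mathbb E[xx^T]$, and let $\omega_0=\Sigma^{-1}\mathbb E[xy]$ be the gaming-free predictor. The expected squared error is
$$\mathrm{Risk}(\omega)=\text{const}+\|\omega-\omega_0\|_\Sigma^2+p\,g(\omega)^2,\qquad g(\omega)=\omega^TA\omega-b^T\omega. \tag{1}$$
Here $g(\omega)$ is the amount by which $\omega$ overestimates the effect of gaming. We write $\mathcal E(\omega)=\mathrm{Risk}(\omega)-\min\mathrm{Risk}$.

**Definition.** Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $\Sigma^{-1}A$. The *underestimation index* is $-2p\,a_1\,g(\omega_0)$.

For $\rho\in[0,2]$, let $\mathcal C(\rho)$ contain the instances with index at most $\rho$ such that $\Sigma\succeq I/K$, $\|M\|\le K$, $\|\omega^*\|\le K$ and $(x,y)$ is $K$-subgaussian. The last condition means that $\mathbb E e^{\langle t,(x,y)\rangle}\le e^{K^2\|t\|^2/2}$ for all $t$. The constant $K$ is known and sufficiently large in terms of $p$. The class $\mathcal C(0)$ is the overestimation case, $g(\omega_0)\ge0$.

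A procedure runs for at most $r$ rounds. In each, it chooses a rule of norm at most $B$, where $B\ge1$, and a number of fresh agents. These choices may be adaptive and randomized. After at most $n$ agents in total, it returns any $\hat\omega\in\mathbb R^d$.

**Objective.** The minimax excess risk is
$$\mathcal R=\inf_{\text{procedures}}\;\sup_{\mathcal C(\rho)}\;\mathbb E\,\mathcal E(\hat\omega).$$

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $p$ and on the conditioning bounds, but never on $d,r,n,B$ or $\rho$. Matrix norms are operator norms. Throughout,
$$\kappa=(1-\rho)_+,\qquad \tau=(\rho-1)_+,\qquad w_i(\nu)=\kappa+\nu+1-a_i/a_1,$$
with $a_i/a_1=1$ if $A=0$.

A linear change of features gives *whitened coordinates*, in which $\Sigma=I$ and $A=\mathrm{diag}(a_i)$. It preserves the risk and the index, and changes norms by constant factors.

**Remark 1.** With a free intercept $c$, the term $pg^2$ in (1) becomes $p(1-p)g^2+(c+pg)^2$. For $p=1$ this reduces the problem to ordinary regression. For $p<1$ our results hold with $p(1-p)$ in the index. The proofs need the coefficient of $g^2$ only to be a constant in $(0,1]$, and the plug-in intercept adds only a squared estimation error.

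### 2.1 Illustrative example

Take $\Sigma=A=I$, and put $z=\omega-b/2$ and $f=\omega_0-b/2$. Then
$$\mathrm{Risk}=\text{const}-2f^Tz+\left(1-\tfrac p2\|b\|^2\right)\|z\|^2+p\|z\|^4,$$
and the index is $\frac p2\|b\|^2-2p\|f\|^2$. When $b$ is large and $f$ is larger still, the risk is nonconvex and the index is negative. So a small index does not imply convexity.

Now suppose $\|f\|=\delta$ is too small for its direction to be learned.

- Below the threshold, the optimum lies at distance about $\delta$ from $z=0$. Missing its direction costs $\delta^2$.
- At the threshold, the quadratic term vanishes. The optimum moves to distance $\delta^{1/3}$, and the cost is $\delta^{4/3}$.
- Above the threshold, a whole sphere of rules is nearly optimal. Choosing the wrong point on it costs $\delta$.

This is the familiar Landau picture of a phase transition. The rest of the paper makes it rigorous and shows that no instance is worse.

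## 3. Prediction Risk Minimization

Define
$$\Psi_\rho(\delta)=\inf_{0<\nu\le1}\left\{\frac{\delta^2}{\kappa+\nu}+\nu(\nu+\tau)\right\}.$$
For $\delta\le1$, balancing the two terms gives
$$\Psi_\rho(\delta)\asymp\begin{cases}\dfrac{\delta^2}{1-\rho+\delta^{2/3}},&\rho\le1,\\[2ex] \delta\sqrt{\rho-1+\delta^{2/3}},&\rho\ge1.\end{cases}$$

**Theorem 1.** *Let $\delta^2=\dfrac{d^2}{nB^2}+\dfrac dn$. Then*
$$\mathcal R\gtrsim\min\left\{1,\;\left(1-\frac rd\right)_++\Psi_\rho(\delta)\right\}.$$
*Algorithm 1 attains this bound up to a constant if $p=1$ or $B^2\le d/\log(2d)$, and in particular if $B=1$. In the remaining case it attains the bound up to a factor $O(\log d)$.*

**Algorithm 1: Plug-in on a Random Subspace**

1. If $n<d$, return $0$. Otherwise replace $r$ by $\min\{r,d\}$, and set $m=\lfloor n/r\rfloor$ and $\beta=\min\{B,\sqrt r\}$.
2. Draw a uniformly random $Q\in\mathbb R^{d\times r}$ with orthonormal columns $q_i$.
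3. In round $i$, publish $\beta q_i$ to $m$ agents. Record each observation $(x_g,y_g)$ as $Z_{ij}=(Q^Tx_g,y_g)\in\mathbb R^{r+1}$.
4. Let $\hat H$ have columns $\frac1{p\beta m}\sum_jZ_{ij}$, and let $\hat\Gamma=\frac1{rm}\sum_{i,j}Z_{ij}Z_{ij}^T-\frac{p\beta^2}r\hat H\hat H^T$.
5. Read off the blocks $\hat H=\begin{pmatrix}\hat A\\ \hat b^T\end{pmatrix}$ and $\hat\Gamma=\begin{pmatrix}\hat\Sigma&\hat v\\ \hat v^T&*\end{pmatrix}$. Symmetrize $\hat A$. Clip the eigenvalues of $\hat A$ to $[0,K^3]$ and those of $\hat\Sigma$ to $[1/K,K^3]$. Project $\hat b$ and $\hat v$ onto the ball of radius $K^3$.
6. Return $Q\hat u$, where $\hat u$ globally minimizes $\hat F(u)=u^T\hat\Sigma u-2\hat v^Tu+p(u^T\hat Au-\hat b^Tu)^2$.

The algorithm is non-adaptive and does not use $\rho$. Its last step minimizes a quadratic in $(u,t)$ subject to the single equation $t=u^T\hat Au-\hat b^Tu$. This is a generalized trust-region problem, which can be solved efficiently (Moré, 1993).

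Both directions of the theorem rest on the geometry of (1).

**Lemma 1.** *Let $\lambda=2p\,g(\bar\omega)$. The rule $\bar\omega$ is a global minimizer of the risk if and only if*
$$(\Sigma+\lambda A)\bar\omega=\Sigma\omega_0+\lambda b/2\quad\text{and}\quad\Sigma+\lambda A\succeq0. \tag{2}$$
*In that case, for every $\omega=\bar\omega+h$,*
$$\mathcal E(\omega)=h^T(\Sigma+\lambda A)h+p\big(g(\omega)-g(\bar\omega)\big)^2, \tag{3}$$
*and*
$$\lambda\,g(\omega_0)\ge\lambda^2/(2p)+\|\bar\omega-\omega_0\|_\Sigma^2. \tag{4}$$

The next lemma says that the index controls how flat the risk can be.

**Lemma 2.** *Take an instance in $\mathcal C(\rho)$, in whitened coordinates, and any minimizer $\bar\omega$. For every $\omega=\bar\omega+h$ and every $\nu\in(0,1]$,*
$$\sum_iw_i(\nu)\,h_i^2\lesssim\mathcal E(\omega)+\nu(\nu+\tau).$$

*Proof idea for Theorem 1.* Restricting to a random subspace costs $O(1-r/d)$. On that subspace the coefficients of the quartic are estimated to accuracy $\delta$, which costs a further $O(\delta\|h\|)$. Lemma 2 bounds $\|h\|$ in terms of the excess risk, and solving the resulting inequality gives $\Psi_\rho(\delta)$. The lower bound follows from Theorems 2 and 3 below. Complete proofs are in the appendix.

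**Remark 2.** Subtracting $\gamma$ times the mean outcome from the risk replaces $\omega_0$ in (1) by $\omega_\gamma=\omega_0+\frac{\gamma p}2\Sigma^{-1}b$. For bounded $\gamma$, the upper bound therefore covers this joint objective: use $\hat v+\frac{\gamma p}2\hat b$ in place of $\hat v$, and evaluate the index at $\omega_\gamma$.

Overestimation at $\omega_0$ is not enough for the relaxation of Shavit et al., which replaces $g^2$ by $(g_+)^2$. Take $p=\gamma=1$, $\Sigma=I$, $A=2I$, $b=2e_1$ and $\omega_0=-e_1/2$, so that $g(\omega_0)=3/2$. With $z=\omega-e_1/2$, the joint objective is $\text{const}-\|z\|^2+4\|z\|^4$. The relaxation returns $z=0$, a strict local maximum.

## 4. Sample Complexity

The threshold is not special to isotropic responses. Given $\Sigma$ and $A$, define
$$T_1=\sum_iw_i(\nu)^{-1/2},\qquad T_2=\sum_iw_i(\nu)^{-1},\qquad U(\nu)=\frac{T_1^2}{nB^2}+\frac{T_2}n,$$
and
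$$\Phi=\inf_{0<\nu\le1}\{U(\nu)+\nu(\nu+\tau)\}.$$

**Theorem 2.** *Fix any $\Sigma$ and $A$ with eigenvalues in $[1/L,L]$, and reveal them to the decision-maker. Let $K$ be sufficiently large in terms of $p$ and $L$. Over the instances of $\mathcal C(\rho)$ with this $\Sigma$ and $A$, every procedure has worst-case expected excess risk $\gtrsim\min\{1,\Phi\}$, however many rounds it uses. This holds even for Gaussian instances with one hidden feature. A non-adaptive procedure with $d+1$ rounds attains the bound up to a constant.*

For $\Sigma=A=I$ we have $\Phi=\Psi_\rho(\delta)$, which is the statistical term in Theorem 1. In general,
$$\Psi_\rho(n^{-1/2})\le\Phi\le\Psi_\rho(\delta).$$
So in fixed dimension, every such response matrix has the three rates $n^{-1}$, $n^{-2/3}$ and $n^{-1/2}$.

When $d$ grows, other exponents appear. Let $a_i/a_1=1-\frac12(\frac{i-1}d)^\alpha$ for a fixed $\alpha>2$, and take $\rho=2$ and $B=1$. Then $T_1\asymp\nu^{-1/2}(1+d\nu^{1/\alpha})$, and
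$$\Phi\asymp(d^2/n)^{\alpha/(2\alpha-2)}\qquad\text{for } d^2\le n\le d^{2\alpha}.$$
Every exponent between $1/2$ and $1$ arises in this way.

*Proof idea.* We construct instances backwards from their optima. We choose $\lambda$ so that the curvatures $1+\lambda a_i$ are comparable to $w_i(\nu)$, place the optima on a hypercube, and solve (2) for $b$ or $\omega_0$. The index stays at most $\rho$ when the hypercube has squared radius a small multiple of $\nu+\tau$. An Assouad argument then shows that the vertex cannot be identified.

## 5. Round Complexity

**Theorem 3.** *Let $r<d$. There is a distribution over instances in $\mathcal C(0)$, with one hidden feature and with $\Sigma$, $A$ and $\omega_0$ known, on which every $r$-round procedure has*
$$\mathbb E\,\mathcal E(\hat\omega)\gtrsim1-r/d,$$
*whatever $n$ and $B$ are. On the same instances, any output with $\|\hat\omega\|\le1$ obtains in expectation at most a fraction $\sqrt{r/d}$ of the best improvement in agent outcomes available in the unit ball.*

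Together with Theorem 1, this shows that exactly $d$ rounds are needed to drive the worst-case excess risk to zero.

*Proof idea.* A round reveals at most one linear measurement of $b$. On our instances, $b$ is a Lipschitz function of the risk minimizer. Hence the unmeasured part of $b$ leaves a proportional uncertainty about the best rule.

## 6. Discussion

For well-conditioned instances, these results determine how far the prediction risk guarantee of Shavit et al. can be improved. The overestimation hypothesis can be dropped, and the number of rounds can be made $d$, independent of the accuracy. The sample cost of the overestimation case extends to every index bounded away from $1$ from below, and no further.

Three questions remain. A logarithmic gap persists when $p<1$ and $B^2>d/\log(2d)$. The upper bound in Theorem 2 uses $\Sigma$ and $A$, and we have not shown that it can be attained without them, with constants independent of $d$. Finally, we have not tracked the dependence on $p$ or on the conditioning.

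## References

- Carmon, Y. and Duchi, J. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. NeurIPS, 2018.
- Farina, G. and Perdomo, J. C. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.
- Harris, K., Ngo, D., Stapleton, L., Heidari, H. and Wu, Z. S. Strategic instrumental variable regression: Recovering causal relationships from strategic responses. ICML, 2022.
- Jagadeesan, M., Zrnic, T. and Mendler-Dünner, C. Regret minimization with performative feedback. ICML, 2022.
- Kaur, J. N. et al. Strategic feature selection. arXiv:2606.18867, 2026.
- Lin, L. and Zrnic, T. Plug-in performative optimization. ICML, 2024.
- Mahrous, A. and Di Pietro, R. The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577, 2026.
- Miller, J., Perdomo, J. C. and Zrnic, T. Outside the echo chamber: Optimizing the performative risk. ICML, 2021.
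- Moré, J. J. Generalizations of the trust region problem. *Optimization Methods and Software*, 2, 1993.
- Shamir, O. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
- Shavit, Y., Edelman, B. L. and Axelrod, B. Causal strategic linear regression. ICML, 2020.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Yu, Q., Wang, Y., Huang, B., Lei, Q. and Lee, J. D. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. NeurIPS, 2023.

## 7. Appendix

### 7.1 Geometry of the Risk

The risk is coercive, so it has a minimizer. For instances in $\mathcal C(\rho)$, comparison with $\omega=0$ shows that $\|\bar\omega\|$, $|\lambda|$ and $\mathcal E(0)$ are all $\lesssim1$.

**Proof of Lemma 1.** The equation in (2) says that the gradient of the risk vanishes at $\bar\omega$. Assume it holds. Then $\bar\omega$ is also stationary for the quadratic
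$$\mathcal L(\omega)=\|\omega-\omega_0\|_\Sigma^2+\lambda g(\omega),$$
so $\mathcal L(\bar\omega+h)-\mathcal L(\bar\omega)=h^T(\Sigma+\lambda A)h$. The risk equals $\mathcal L+p(g-g(\bar\omega))^2$ up to a constant. Hence $\mathrm{Risk}(\bar\omega+h)-\mathrm{Risk}(\bar\omega)$ equals the right side of (3).

If $\Sigma+\lambda A\succeq0$, this proves optimality and (3). It also gives $\mathcal L(\omega_0)\ge\mathcal L(\bar\omega)$, which is (4).

Conversely, suppose $h^T(\Sigma+\lambda A)h<0$, so that $h^TAh>0$. If $\nabla g(\bar\omega)=0$, the last term of (3) at $\bar\omega+th$ is $O(t^4)$, and a small $t\ne0$ lowers the risk. Otherwise, perturb $h$ so that $\nabla g(\bar\omega)^Th\ne0$. The step $t=-\nabla g(\bar\omega)^Th/(h^TAh)$ then leaves $g$ unchanged and lowers the risk. ∎

**Proof of Lemma 2.** Write $\mathcal E=\mathcal E(\omega)$ and $\theta=\max\{0,-\lambda a_1\}$. By (2), $\theta\le1$. If $\theta>0$, multiplying (4) by $2p\theta/\lambda^2$ gives
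$$\rho\ge\theta+\frac{2p\theta}{\lambda^2}\|\bar\omega-\omega_0\|^2. \tag{5}$$
Thus $\theta\le\min\{\rho,1\}$ in all cases, and
$$1+\lambda a_i\ge1-\theta a_i/a_1\ge\max\{1-\theta,\;1-a_i/a_1\},\qquad 1-\theta\ge\kappa.$$
By (3), we get $\sum_i(w_i-\nu)h_i^2\le2\mathcal E$ and $(1-\theta)\|h\|^2\le\mathcal E$.

It remains to bound $\nu\|h\|^2$. If $\theta\le1-\nu/2$, it is at most $2\mathcal E$. Otherwise $\theta>1/2$ and $\rho-\theta\le\tau+\nu$, so (5) gives $\|\bar\omega-\omega_0\|^2\lesssim\tau+\nu$. By (1) and (3),
$$\begin{aligned}\|\omega-\omega_0\|^2-\|\bar\omega-\omega_0\|^2&=\mathcal E+p\big(g(\bar\omega)^2-g(\omega)^2\big)\\&\le\mathcal E+|\lambda|\,|g(\omega)-g(\bar\omega)|\;\le\;\mathcal E+|\lambda|\sqrt{\mathcal E/p}.\end{aligned}$$
The triangle inequality now gives $\|h\|^2\lesssim\tau+\nu+\mathcal E+\sqrt{\mathcal E}$. Multiply by $\nu\le1$ and use $\nu\sqrt{\mathcal E}\le\nu^2+\mathcal E$. ∎

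### 7.2 Upper Bound in Theorem 1

If $n<d$, then $\Psi_\rho(\delta)\ge1/2$ and returning $0$ suffices. So assume $r\le d\le n$. We use three standard facts (Vershynin, 2018, Chapters 2 and 4).

1. An $(r+1)\times r$ matrix with independent $\sigma$-subgaussian columns has expected squared norm $\lesssim\sigma^2r$.
2. The empirical second-moment matrix of $rm$ i.i.d. $K$-subgaussian vectors in $\mathbb R^{r+1}$ has expected squared error $\lesssim1/m$ in operator norm.
3. The largest square of $r$ variables that are each $\sigma$-subgaussian has expectation $\lesssim\sigma^2\log(2r)$.

**Estimating the coefficients.** Condition on $Q$. Let $H$ be $Q^TAQ$ stacked on $b^TQ$. Then $Z_{ij}=\xi_{ij}+s_{ij}\beta He_i$, where the $\xi_{ij}$ are i.i.d. copies of $(Q^Tx,y)$. Let $\Gamma$ and $\tilde\Gamma$ be their true and empirical second-moment matrices.

Let $\Xi$ and $\Xi'$ have columns $\frac1m\sum_j\xi_{ij}$ and $\frac1m\sum_js_{ij}\xi_{ij}$. Let $D$ be diagonal with entries $\frac1{pm}\sum_js_{ij}-1$. Expanding the estimators gives
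$$\hat H-H=\frac{\Xi}{p\beta}+HD,$$
$$\hat\Gamma-\Gamma=\tilde\Gamma-\Gamma+\frac\beta r(\Xi'H^T+H\Xi'^T)+\frac{p\beta^2}r\left(HDH^T+HH^T-\hat H\hat H^T\right).$$
The three facts give
$$\mathbb E\|\Xi\|^2+\mathbb E\|\Xi'\|^2\lesssim\frac rm,\qquad\mathbb E\|\tilde\Gamma-\Gamma\|^2\lesssim\frac1m,\qquad\mathbb E\|D\|^2\lesssim\mathbf 1_{p<1}\frac{\log(2r)}m.$$

Let $\hat\delta$ be the largest error among $\hat A,\hat b,\hat\Sigma,\hat v$ after Step 5. That step makes each error $O(1)$. It at most doubles each error, by Weyl's inequality for the clipped matrices. Also, $\beta^2\le r$ and $\min\{1,\|HH^T-\hat H\hat H^T\|\}\lesssim\|\hat H-H\|$. Therefore
$$\mathbb E\hat\delta^2\lesssim\frac r{m\beta^2}+\frac1m+\mathbb E\|D\|^2\lesssim\delta^2+\mathbf 1_{p<1}\frac{d\log(2d)}n. \tag{6}$$
This is $\lesssim\delta^2$ if $p=1$ or $B^2\le d/\log(2d)$. It is always $\lesssim\delta^2\log(2d)$.

**Bounding the excess risk.** Fix a minimizer $\bar\omega$ before drawing $Q$. Put $\tilde\omega=QQ^T\bar\omega$ and $\eta=\|\tilde\omega-\bar\omega\|^2$. Then $\mathbb E\eta=(1-r/d)\|\bar\omega\|^2$, and (3) gives $\mathcal E(\tilde\omega)\lesssim\eta$.

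Since $\hat F(\hat u)\le\hat F(0)=0$, we have $\|\hat u\|\le2K^4$. On balls of constant radius, the function $u\mapsto\mathrm{Risk}(Qu)-\hat F(u)$ is $O(\hat\delta)$-Lipschitz. Let $h=\hat\omega-\bar\omega$. From $\hat F(\hat u)\le\hat F(Q^T\bar\omega)$ we obtain
$$\mathcal E(\hat\omega)\lesssim\eta+\hat\delta\|\hat\omega-\tilde\omega\|\lesssim\eta+\hat\delta^2+\hat\delta\|h\|.$$
Lemma 2 gives $(\kappa+\nu)\|h\|^2\lesssim\mathcal E(\hat\omega)+\nu(\nu+\tau)$. Substituting this and applying the AM–GM inequality yields
$$\mathcal E(\hat\omega)\lesssim\eta+\frac{\hat\delta^2}{\kappa+\nu}+\nu(\nu+\tau).$$
Take expectations, apply (6), and optimize over $\nu$. ∎

### 7.3 Lower Bound in Theorem 2

Constants in this subsection depend only on $p$ and $L$.

**Step 1: one hidden feature realizes any $(\omega_0,b)$.** Take $x\sim N(0,\Sigma)$. Let the hidden feature and the outcome noise be independent $N(0,1/2)$ variables, independent of $x$. Set
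$$\omega^*=(\omega_0,1),\qquad M=\begin{pmatrix}A^{1/2}\\(b-A\omega_0)^TA^{-1/2}\end{pmatrix}.$$
This instance has the prescribed $\Sigma,A,\omega_0,b$, and $y\mid x\sim N(\omega_0^Tx,1)$. If $\|\omega_0\|,\|b\|\lesssim1$, it satisfies the bounds involving $K$ once $K$ is large enough.

From now on we use whitened coordinates. Published rules then have squared norm at most $LB^2$.

**Step 2: a hypercube of instances.** Fix $\nu\in(0,1]$ and choose $\lambda$ as follows.

- If $\rho\ge1/2$, let $\theta=\min\{\rho,1\}-\nu/4$ and $\lambda=-\theta/a_1$.
- If $\rho<1/2$, let $\lambda=1/a_1$.

Put $\mu_i=1+\lambda a_i$. In the first case, $\mu_i=\kappa+\nu/4+\theta(1-a_i/a_1)$ with $\theta\in[1/4,1)$. In the second, $\mu_i\in[1,2]$ and $w_i\in[1/2,3]$. So in both cases $|\lambda|\asymp1$ and $\mu_i\asymp w_i(\nu)$.

Take $z_1,\dots,z_{d-1}>0$ with
$$\|z\|^2\le c_1(\nu+\tau), \tag{7}$$
where $c_1$ is a small constant. For $\sigma\in\{\pm1\}^{d-1}$ and $i<d$, set $\bar\omega_i=\sigma_iz_i$. We use two families:
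$$\text{(I)}\;\;\omega_{0,i}=0,\;\;b_i=2\mu_i\sigma_iz_i/\lambda;\qquad\quad\text{(II)}\;\;\omega_{0,i}=\mu_i\sigma_iz_i,\;\;b_i=0.$$
In each family, $S=\sum_{i<d}(a_i\bar\omega_i^2-b_i\bar\omega_i)$ does not depend on $\sigma$, and $|S|\lesssim\|z\|^2$.

For the last coordinate, set $\bar\omega_d=t$, where
$$\begin{aligned}\lambda<0:&\qquad a_dt^2=|\lambda|/(2p)+S,&&\omega_{0,d}=t,&&b_d=2a_dt;\\ \lambda>0:&\qquad a_dt^2=\lambda/(2p)-S,&&\omega_{0,d}=\mu_dt,&&b_d=0.\end{aligned}$$
For small $c_1$ there is such a $t>0$, and $\|\omega_0\|,\|b\|\lesssim1$. By construction, $\lambda=2p\,g(\bar\omega)$ and (2) holds. Lemma 1 gives
$$\mathcal E_\sigma(\omega)\ge\sum_{i<d}\mu_i(\omega_i-\sigma_iz_i)^2. \tag{8}$$

It remains to check the index. If $\lambda>0$, it is negative by (4). If $\lambda<0$, then $b_i\omega_{0,i}=0$ for $i<d$, so $g(\omega_0)\ge-a_dt^2$. For small $c_1$, the index is therefore at most
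$$2pa_1a_dt^2=\theta+2pa_1S\le\theta+(\nu+\tau)/4\le\rho.$$

**Step 3: information.** Let $\epsilon=\min\{U(\nu),\nu(\nu+\tau)\}$. Choose the real number $n'\ge n$ for which
$$\frac{T_1^2}{n'B^2}+\frac{T_2}{n'}=\epsilon.$$

Reveal each agent's indicator $s$, which can only help the decision-maker. Since $A$ is known, an observation under $\omega$ is equivalent to $(s,x)$ together with an outcome distributed as $N(\omega_0^Tx+s\,b^T\omega,1)$.

Draw $\sigma$ uniformly. Let $k_i$ be the Kullback–Leibler divergence between the transcripts under $\sigma$ and under $\sigma$ with its $i$th sign flipped, averaged over $\sigma$. Let $N_i$ be the expected sum over agents of $\omega_i^2$, where $\omega$ is the rule that the agent faces. Then $\sum_iN_i\le LB^2n'$. The chain rule for divergences gives
$$\text{(I)}\;\;k_i\le8\lambda^{-2}\mu_i^2z_i^2N_i;\qquad\quad\text{(II)}\;\;k_i\le2n'\mu_i^2z_i^2.$$

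We have $(\hat\omega_i-z_i)^2+(\hat\omega_i+z_i)^2\ge2z_i^2$. So for two neighboring instances, the expected squared errors in coordinate $i$ sum to at least $2z_i^2(1-\mathrm{TV})$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac12+\frac14\mathrm{KL}$. Averaging (8) therefore yields
$$\mathbb E\,\mathcal E_\sigma(\hat\omega)\ge\sum_{i<d}\mu_iz_i^2\left(\frac12-\frac{k_i}4\right). \tag{9}$$

**Step 4: side lengths.** Let $c$ be a small constant. Dropping the last term changes $T_1$ and $T_2$ by at most a factor of two, because that term is the smallest.

In family (I), put $T=\sum_{i<d}\mu_i^{-1/2}\asymp T_1$ and $z_i^2=cT\mu_i^{-3/2}/(n'B^2)$. Then $\mu_i^3z_i^4$ does not depend on $i$, and (9) is at least
$$\left(\frac c2-\frac{2Lc^2}{\lambda^2}\right)\frac{T^2}{n'B^2}\gtrsim\frac{T_1^2}{n'B^2}.$$

In family (II), put $z_i^2=c/(n'\mu_i^2)$. Then $k_i\le2c$, and (9) is $\gtrsim T_2/n'$.

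In both families, $\sum_i\mu_iz_i^2\lesssim c\epsilon$ and $\mu_i\gtrsim\nu$. Hence $\|z\|^2\lesssim c\epsilon/\nu\le c(\nu+\tau)$, and (7) holds for small $c$. One of the two families thus forces excess risk $\gtrsim\epsilon$.

Finally, we choose $\nu$. If $U(1)\ge1+\tau$, then $\nu=1$ gives $\epsilon\ge1$. Otherwise, since $U$ is continuous, positive and decreasing, some $\nu$ satisfies $U(\nu)=\nu(\nu+\tau)$. That choice gives $\epsilon\ge\Phi/2$. ∎

### 7.4 Upper Bound in Theorem 2

Use whitened coordinates, fix $\nu$, and note that $w_i\le3$. If $n<2d+2$, then $\Phi\gtrsim1$ and we return $0$.

Otherwise, publish the zero rule to $\lceil n/4\rceil$ agents, and let $\hat\omega_0$ be the sample mean of $xy$. For each $i$, publish $\beta e_i$, with $\beta=B/\sqrt L$, to
$$n_i=\left\lceil\frac n8\left(\frac{w_i^{-1/2}}{T_1}+\frac{w_i^{-1}}{T_2}\right)\right\rceil$$
agents. Let $\hat b_i$ be their mean outcome divided by $p\beta$. This uses at most $n/2+d+1\le n$ agents.

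Put $\zeta=\hat\omega_0-\omega_0$ and $\chi=\hat b-b$. Then $\mathbb E\zeta_i^2\lesssim1/n$ and $\mathbb E\chi_i^2\lesssim(B^{-2}+b_i^2)/n_i$. Since $\|b\|\lesssim1$, the quantity $X=\sum_i(\zeta_i^2+\chi_i^2)/w_i$ satisfies $\mathbb EX\lesssim U(\nu)$.

Let $C_0$ bound $\|\omega_0\|$ and $\|b\|$ over the class. If either estimate has norm above $C_0+1$, return $0$. In that event $\mathcal E(0)\lesssim1\lesssim X$.

Otherwise, return a minimizer $\hat\omega$ of (1) with the estimates plugged in. It has norm $\lesssim1$. Write $h=\hat\omega-\bar\omega$ and $\mathcal E=\mathcal E(\hat\omega)$. Comparing the true and fitted risks at $\hat\omega$ and $\bar\omega$ gives
$$\mathcal E\le2\zeta^Th+p\,\chi^Th\,\big(2g(\hat\omega)-\chi^T(\hat\omega+\bar\omega)\big)+2p\,\chi^T\bar\omega\,\big(g(\hat\omega)-g(\bar\omega)\big).$$
Apply Cauchy–Schwarz and (3), and then Lemma 2:
$$\mathcal E\lesssim\sqrt X\left(\sqrt{\textstyle\sum_iw_ih_i^2}+\sqrt{\mathcal E}\right)\lesssim\sqrt{X\big(\mathcal E+\nu(\nu+\tau)\big)}.$$
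Thus $\mathcal E\lesssim X+\nu(\nu+\tau)$. Take expectations, and choose $\nu$ to attain $\Phi$ within a factor of two. ∎

### 7.5 Proof of Theorem 3

Take $\Sigma=A=I$ and $\omega_0=2e_1$, and draw $b$ uniformly from the unit sphere. Realize the instance as in Step 1 of Section 7.3. Since $g(\omega_0)\ge2$, it lies in $\mathcal C(0)$.

**The minimizer determines $b$.** By (4), $\lambda\ge0$. By (3), the minimizer $\bar\omega=\bar\omega(b)$ is unique and $\mathcal E(\omega)\ge\|\omega-\bar\omega\|^2$. By (2),
$$\bar\omega=\frac{\omega_0+\lambda b/2}{1+\lambda}.$$
Hence $\|\bar\omega\|\le2$, $\lambda\le12p$ and $\|\bar\omega-\omega_0\|\le\frac52\lambda$. If $\lambda\le1/5$, then $\|\bar\omega\|\ge3/2$, so $g(\bar\omega)\ge3/4$ and $\lambda\ge3p/2$. In every case, $p/5\le\lambda\le12p$.

Solving (2) for $b$ and substituting into $\lambda=2p\,g(\bar\omega)$ gives
$$b=2\bar\omega+\frac{2(\bar\omega-\omega_0)}\lambda,\qquad\frac{\lambda^2}{2p}+\lambda\|\bar\omega\|^2=2\bar\omega^T(\omega_0-\bar\omega). \tag{10}$$
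For two unit vectors $b$ and $b'$, subtracting the two copies of the second equation gives
$$|\lambda-\lambda'|\left(\frac{\lambda+\lambda'}{2p}+\|\bar\omega\|^2\right)\lesssim\|\bar\omega-\bar\omega'\|.$$
The bracket is at least $1/5$. The first equation of (10) now yields
$$\|b-b'\|\lesssim\|\bar\omega(b)-\bar\omega(b')\|. \tag{11}$$

**Each round measures one direction.** All the data from a round with rule $\omega$ can be simulated from the number $b^T\omega$ and independent randomness. Fix that randomness and the procedure's own. We obtain a deterministic procedure that makes $r$ adaptive linear queries to $b$. By Gram–Schmidt, adding queries if necessary, we may take them to be orthonormal.

By induction and rotational invariance, given the first $j$ answers, the component of $b$ orthogonal to those queries is uniform on a sphere in a subspace of dimension $d-j$. The next query removes on average a fraction $1/(d-j)$ of its squared length. So the final unmeasured component $b_\perp$ satisfies $\mathbb E\|b_\perp\|^2=1-r/d$.

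Given the transcript, $b$ and $b'=b-2b_\perp$ have the same law, and $\hat\omega$ is fixed. Using (11),
$$\mathbb E\,\mathcal E(\hat\omega)\ge\tfrac12\mathbb E\left[\|\hat\omega-\bar\omega(b)\|^2+\|\hat\omega-\bar\omega(b')\|^2\right]\ge\tfrac14\mathbb E\|\bar\omega(b)-\bar\omega(b')\|^2\gtrsim1-\frac rd.$$

For agent outcomes, the improvement under $\omega$ is $p\,b^T\omega$, whose maximum over the unit ball is $p$. If $\|\hat\omega\|\le1$, the same symmetry gives
$$\mathbb E\,b^T\hat\omega=\mathbb E\,(b-b_\perp)^T\hat\omega\le\sqrt{\mathbb E\|b-b_\perp\|^2}=\sqrt{r/d}.\qquad∎$$

Since $\mathcal C(0)\subseteq\mathcal C(\rho)$, Theorem 3 and the case $\Sigma=A=I$ of Theorem 2 together give the lower bound in Theorem 1.
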